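# Predictor steps beyond 1/L for an extragradient-like method with small corrector steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extragradient-like method of Huang, Ma and Liu corrects along $(1-\theta)F(x)+\theta F(\bar x)$, where $\bar x$ is a projection step with step size $\alpha$. We ask how large $\alpha$ can be when $F$ is $L$-Lipschitz, $0<\theta<1$, and the corrector steps are sufficiently small and not summable. For the extragradient direction the limit is $\alpha L=1$. For unconstrained problems with a Minty point we find the exact limit $\mu_\theta$: below it the residual always tends to zero, and above it the iterates can diverge in $R^3$. It exceeds $1$ for every such $\theta$, and its supremum is $\sqrt3/\sqrt[3]{2}\approx1.37$. On any closed convex set, $\alpha^2L^2\le1+(1-\theta)/3$ gives convergence for solvable pseudomonotone problems. A planar pseudomonotone example shows that no weight allows $\alpha L>2$.

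**MSC:** 90C33; 65K10

**Keywords:** variational inequality problem; extragradient-like method; Minty condition; step size; counterexample

## 1 Introduction

Let $K\subseteq R^n$ be nonempty, closed and convex, and let $F:K\to R^n$ be $L$-Lipschitz. The variational inequality $\mathrm{VI}(F,K)$ asks for $x^*\in K$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in K.\tag{1.1}$$

We write $K^*$ for the solution set and $P_K$ for the projection onto $K$. Many methods for (1.1) begin each iteration with the predictor $\bar x=P_K[x-\alpha F(x)]$. Korpelevich's method (see [1]) then moves along $-F(\bar x)$. When $K=R^n$, so do the projection and contraction methods (see [2–4]) and the extragradient method with a shorter second step (see [5]). None of them can work with $\alpha L>1$, however short the second step is: for $F(x)=Lx$ the direction points away from the solution. Longer predictors have been used at the price of further evaluations of $F$ (see [6, 7]). For other generalizations, see [8].

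Huang, Ma and Liu (see [9]) introduced the direction

$$d=\alpha\left[(1-\theta)F(x)+\theta F(\bar x)\right],\tag{1.2}$$

which needs no further evaluation. They take for $\alpha$ the first of $1,l,l^2,\dots$, where $0<l<1$, such that

$$\alpha\|F(x)-F(\bar x)\|\le\mu\|x-\bar x\|.\tag{1.3}$$

They require $\mu<1$, because their analysis rests on the bound $\langle d,x-x^*\rangle\ge\theta(1-\mu)\|x-\bar x\|^2$. Yet their Remark 2.2, which shows that $d\ne0$, only needs $\theta\mu<1$. Moreover, for affine $F$ and $K=R^n$ we have $d=\alpha F(x-\theta\alpha F(x))$. Both facts suggest that (1.2) might tolerate a fixed predictor step up to $\alpha L=1/\theta$.

We show that the true limit lies strictly between $1$ and $1/\theta$. Our results concern $0<\theta<1$ and sufficiently small, nonsummable corrector steps.

- For $K=R^n$ and maps with a Minty point, the exact limit of $\alpha L$ is the number $\mu_\theta>1$ of Definition 2.2 (Theorems 3.1 and 4.1). The Minty property is the consequence of pseudomonotonicity used in Lemma 3.1 of [9].
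- For arbitrary $K$ and solvable pseudomonotone problems, $\alpha^2L^2\le1+(1-\theta)/3$ suffices for convergence (Theorem 3.2 and Corollary 3.1).
- On pseudomonotone problems the method can fail for every weight if $\alpha L>2$, or if the search (1.3) is used with any $\mu>1$ (Theorem 4.2).

Besides [9], the closest earlier result is due to Ranocha (see [10]). He showed that certain two-stage Runge–Kutta methods, which have the form (1.2) with $K=R^n$, do not increase the distance to a Minty point under a step restriction proportional to $1/L$. We know of no earlier convergence theorem for (1.2) with $\alpha L>1$ on these classes of nonlinear problems.

Our proofs compare each predictor with later iterates. The frequency-domain technique and the homotopy in Theorem 3.1 come from Megretski and Rantzer (see [11], and [12] for their use in optimization). Circular orbits serve as counterexamples for the heavy-ball method in [13].

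Section 2 states the algorithm and defines $\mu_\theta$. Section 3 proves convergence, Section 4 constructs the examples, and Section 5 lists what remains open.

## 2 Preliminaries and algorithm

Throughout, $0<\theta<1$ and $\eta=1-\theta$. We identify $R^2$ with $\mathbb C$.

**Definition 2.1** A point $x^*\in K$ is a *Minty point* if $\langle F(x),x-x^*\rangle\ge0$ for all $x\in K$. The map $F$ is *pseudomonotone* if, for $x,y\in K$, $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$.

By continuity, every Minty point solves (1.1). For pseudomonotone $F$, every solution is a Minty point. We use two standard facts.

**Lemma 2.1** (1) *$P_K$ is nonexpansive, and $\langle x-P_K[x],y-P_K[x]\rangle\le0$ for $x\in R^n$, $y\in K$.*

(2) (Kirszbraun [14]) *A Lipschitz map from a subset of $R^n$ into $R^n$ extends to $R^n$ with the same constant.*

**Algorithm 2.1** (The direction of [9] with a fixed predictor step)

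Step 0 (Initialization) Take $x^0\in K$, $\alpha>0$ and $\beta_{\max}\in(0,1]$. Set $k=0$.

Step 1 (Predictor) Set $\bar x^k=P_K[x^k-\alpha F(x^k)]$.

Step 2 (Corrector) Choose $\beta_k\in(0,\beta_{\max}]$ and set

$$d^k=\alpha\left[\eta F(x^k)+\theta F(\bar x^k)\right],\qquad x^{k+1}=P_K[x^k-\beta_kd^k].$$

Step 3 Increase $k$ by one and return to Step 1.

**Remark 2.1** The $\beta_k$ may be chosen by any rule, but we always require $\sum_k\beta_k=\infty$. If $K=R^n$ and $\theta\alpha L<1$, then $\|d^k\|$ is comparable to $\|x^k-\bar x^k\|$. So a small positive multiple of the quotient $\|x^k-\bar x^k\|^2/\|d^k\|^2$ used in [9] is allowed.

**Remark 2.2** Replacing $F$ by $\alpha F$, we take $\alpha=1$ in the proofs. We put $t_k=\sum_{j<k}\beta_j$ and let $x(t)$ be the piecewise linear path with $x(t_k)=x^k$.

We measure progress by Fukushima's gap function (see [15])

$$G(x)=\max_{y\in K}\left\{\alpha\langle F(x),x-y\rangle-\tfrac12\|x-y\|^2\right\},\qquad x\in K.$$

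The maximum is attained at $\bar x$. The function $G$ is continuous and vanishes exactly on $K^*$. Also $G(x)\ge\frac12\|x-\bar x\|^2$, with equality if $K=R^n$.

**Lemma 2.2** *If $\alpha=1$ and $x^*$ is a Minty point, then*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\theta\beta_k\langle F(\bar x^k),x^k-\bar x^k\rangle+2\beta_k\langle d^k,x^k-x^{k+1}\rangle.\tag{2.1}$$

*Proof* Lemma 2.1(1) gives $\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\beta_k\langle d^k,x^{k+1}-x^*\rangle$. The Minty property at $x^k$ and $\bar x^k$ gives $\langle d^k,x^k-x^*\rangle\ge\theta\langle F(\bar x^k),x^k-\bar x^k\rangle$. Combine the two. □

**Definition 2.2** For $(p,\sigma)\in[0,1]\times[0,\pi/3]$ put

$$c=\cos\sigma,\quad s=\sin\sigma,\quad u=1-ps,\quad a=2uc-1,\quad b=p+2us.$$

Let $\Gamma_\theta$ be the compact set of pairs with $\eta a=\theta pb$, and define

$$\mu_\theta=\min_{\Gamma_\theta}\sqrt{a^2+b^2}=\min_{\Gamma_\theta}\sqrt{1+p^2+4u(1-c)}.\tag{2.2}$$

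**Lemma 2.3** *We have $1<\mu_\theta^2<\min\{1/\theta,\ 3\cdot2^{-2/3}\}$, and $\mu_\theta\to\sqrt3/\sqrt[3]2$ as $\theta\to0$. Every minimizer satisfies $0<p<1$, $0<\sigma<\pi/3$, $a>0$ and $u>1/2$.*

*Proof* At the points with $p=s$,

$$a=2c^3-1,\qquad pb=(1-c^2)(1+2c^2),\qquad a^2+b^2=2+3c^2-4c^3.$$

As $c$ runs through $(2^{-1/3},1)$, the ratio $pb/a$ takes every positive value, so one of these points lies in $\Gamma_\theta$. There $a^2+b^2<3\cdot2^{-2/3}$, since the last cubic is decreasing. From $0<a<c$ and $2c^3<1+c^2$ we also get

$$a(a^2+b^2-1)<c(1-c)(1+c+4c^2)<pb,$$

that is, $a^2+b^2<1/\theta$.

On $\Gamma_\theta$, the cases $p=1$, $p=0$ and $\sigma=0$ give $a^2+b^2\ge2$, $a^2+b^2=3$ and $a^2+b^2=1/\theta$, respectively. None can occur at a minimizer. Hence $\mu_\theta>1$ and $a=\theta pb/\eta>0$, which forces $u,c>1/2$.

As $\theta\to0$, minimizers accumulate only where $a=0$. There, with $r=1/c$, we have $b=(r^2+2r-2)/(2\sqrt{r^2-1})$. The derivative has the sign of $r^3-2$, and $r^3=2$ gives $b^2=3\cdot2^{-2/3}$. □

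With a point of $\Gamma_\theta$ we associate

$$\lambda=-a+ib,\qquad y=1-\lambda,\qquad z=-ip,\qquad\omega_0=\eta b+\theta ap.$$

Direct computation gives $y-z=2ue^{-i\sigma}$, $|y|^2-|z|^2=4u$, and

$$\lambda(\eta+\theta z)=i\omega_0,\qquad|e^{-i\phi}-y|^2-|e^{-i\phi}-z|^2=4u\left(1-\cos(\phi-\sigma)\right).\tag{2.3}$$

**Remark 2.3** These identities describe a planar map that commutes with rotations and takes the values $\lambda$ at $1$ and $\lambda z$ at the predictor $y$. The map is $|\lambda|$-Lipschitz on the two circles. Its two values are orthogonal, and the direction (1.2) is tangent to the unit circle.

## 3 Convergence analysis

We first show that no trajectory is worse than the circular one in Remark 2.3. This takes two lemmas.

**Lemma 3.1** *Let $\omega_0>0$, $\omega\in R$, and*

$$\rho_r(\omega)=\cos\omega r-\cos\omega_0r+\frac{r\sin\omega_0r}{2\omega_0}(\omega^2-\omega_0^2).$$

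*Then $\rho_r(\omega)\ge0$ for $0\le\omega_0r\le2\pi/3$, and $\rho_r(\omega)$ is nondecreasing in $r$ for $0\le\omega_0r\le\pi/3$.*

*Proof* Put $\xi=|\omega|r$ and $\xi_0=\omega_0r$. As functions of $\xi$, both $\rho_r$ and $r\,\partial_r\rho_r$ vanish at $\xi_0$. Their derivatives are $\xi(j(\xi_0)-j(\xi))$, with $j(\xi)=\xi^{-1}\sin\xi$ and $j(\xi)=\xi^{-1}\sin\xi+\cos\xi$, respectively.

Both functions $j$ decrease on $[0,\pi]$. Beyond $\pi$ they are at most $1/\pi$ and $1+1/\pi$, which are smaller than their respective values at $2\pi/3$ and $\pi/3$. Hence each derivative has the sign of $\xi-\xi_0$. □

**Lemma 3.2** *Let $M=\mu_\theta^2$. There are $\tau\in(0,1]$ and $\gamma,\ell>0$ such that, for all $\omega\in R$ and $g,f\in\mathbb C$,*

$$H_\omega(g,f):=|e^{-i\omega\tau}g-f|^2-M|g-\psi d|^2+\gamma\left(\omega^2|g|^2-M|d|^2\right)+2\ell\operatorname{Re}(\overline gf)\ge0,$$

*where $d=\eta g+\theta f$ and $\psi=\int_0^\tau e^{-i\omega r}dr$.*

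*Proof* **Choice of the constants.** Fix a minimizer in (2.2) and put $\tau=\sigma/\omega_0$. For $\omega\ne0$ we have $H_\omega(1,f)=h(\omega,\omega\tau,f)$, where, with $d=\eta+\theta f$,

$$h(\omega,\phi,f)=|e^{-i\phi}-f|^2-M\left|1-\frac{(1-e^{-i\phi})d}{i\omega}\right|^2+\gamma(\omega^2-M|d|^2)+2\ell\operatorname{Re}f.$$

By (2.3), $h(\omega_0,\phi,z)=-4u(1-\cos(\phi-\sigma))$. Thus $h=\partial_\phi h=0$ at $(\omega_0,\sigma,z)$, whatever $\gamma$ and $\ell$ are. Write

$$\overline{(e^{-i\sigma}-y)}\,(1-e^{-i\sigma})=I-iJ,\qquad I=u(1-c)+psc,\quad J=us-pc(1-c).$$

At the same point, with $\partial_f$ the Wirtinger derivative,

$$\partial_\omega h=2\gamma\omega_0-\frac{2I}{\omega_0},\qquad\partial_fh=\ell-c+i(p-s)+\frac{\theta\lambda(I-iJ)}{i\omega_0}-\gamma M\theta(\eta+i\theta p).$$

By (2.3), $\theta/\omega_0=a/(pM)$. So $\partial_\omega h$ and $\operatorname{Re}\partial_fh$ vanish if we choose

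$$\gamma=\frac I{\omega_0^2},\qquad\ell=\ell'+\gamma M\theta\eta,\qquad\ell'=c-\frac{a(bI+aJ)}{pM}.$$

Near the minimizer, $\Gamma_\theta$ is a smooth graph over $p$, because $\partial_\sigma a<0$ and $\partial_\sigma b=2c(2u-1)>0$. Move along this graph with $\gamma,\ell$ fixed and $M$ replaced by the current value of $a^2+b^2$. Then $h(\omega_0,\sigma,z)$ stays zero. At the minimizer $a^2+b^2$ is stationary, so differentiation in $p$ gives $\operatorname{Im}\partial_fh=0$. With $V=1-\gamma M\theta^2$, this equation can be written in either of the forms

$$p-s=\frac{abJ}{pM},\qquad Vp=s+\frac{a(bJ-aI)}{pM}.\tag{3.1}$$

Thus $(\omega_0,\sigma,z)$ is a critical point of $h$.

**Bounds on the constants.** We claim that

$$\tau\le1,\qquad V\ge\tau,\qquad\gamma\ge\tau^2/2,\qquad\ell'>0.\tag{3.2}$$

If $p<s$, then $J\ge s(u-c(1-c))>0$, contrary to (3.1). So $p\ge s$. Since $J\le s$, $a\le1<M$ and $b\le p+2s$, (3.1) also gives $p(p-s)\le s(p+2s)$. Hence $s\le p\le3s$.

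From $2uc>1$ and $p<1$ we get $M\ge(1+p^2)/c$. Also $\eta^2+\theta^2p^2\ge p^2/(1+p^2)$. Therefore $\omega_0^2=M(\eta^2+\theta^2p^2)\ge p^2/c$. The elementary inequality $\sigma^2\le s^2/c$ now gives $\tau\le s/p\le1$.

Next,

$$bJ-aI=ps\left[u-\frac{psc}{1+c}-ac\right]+u(1-c)\left[2u+2c(u-ps)-a\right].$$

Both brackets are nonnegative, since $0<a\le2u-1=u-ps$. By (3.1), $V\ge s/p\ge\tau$.

Since $\sigma<\pi/3$, we have $I\ge\frac12(1-c)+\frac12s^2\ge\frac34s^2\ge\frac12\sigma^2$. This is $\gamma\ge\tau^2/2$.

Finally, $ab\le M/2$, $I/p\le(1-c)/s+sc\le\frac32s$, $(p-s)/b\le(p-s)/(p+s)\le\frac12$ and $a\le2c^3-1$. By (3.1),

$$\ell'=c-\frac{abI}{pM}-\frac{a(p-s)}b\ge\frac12+cs^2-\frac34s>0.$$

**Positivity at all frequencies.** The coefficient of $|f|^2$ in the Hermitian form $H_\omega$ is $V-M\theta^2|\psi|^2\ge\tau-M\theta^2\tau^2$. It is positive because $M\theta<1$. So it suffices to prove $\det H_\omega\ge0$. The determinant equals this coefficient times $\min_fH_\omega(1,f)$. Since $h$ has a critical point with value zero, the determinant and its derivative vanish at $\omega_0$.

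Write $H_\omega=H^0_\omega-M|(1-\eta\psi)g-\theta\psi f|^2$, where

$$H^0_\omega(g,f)=(1+\gamma\omega^2-\gamma M\eta^2)|g|^2+V|f|^2-2\operatorname{Re}\left[(e^{i\omega\tau}-\ell')\overline gf\right].$$

The formula for a rank-one update gives $\det H_\omega=\det H^0_\omega-MH^0_\omega(\theta\psi,1-\eta\psi)$. We expand it using $\omega^2|\psi|^2=2-2\cos\omega\tau$ and

$$\operatorname{Re}\psi=\int_0^\tau\cos\omega r\,dr,\qquad\operatorname{Re}(e^{-i\omega\tau}\psi)=\int_\tau^{2\tau}\cos\omega r\,dr,$$

$$|\psi|^2=2\int_0^\tau(\tau-r)\cos\omega r\,dr,\qquad|\psi|^2\cos\omega\tau=\int_0^{2\tau}(\tau-|r-\tau|)\cos\omega r\,dr.$$

Up to an affine function of $\omega^2$, the result is

$$2(\ell'+\gamma M\theta^2)\cos\omega\tau+2M\int_0^{2\tau}\kappa(r)\cos\omega r\,dr,$$

where, with $W=\theta^2(1-\gamma M\eta^2)+\eta^2V-2\theta\eta\ell'$,

$$\kappa(r)=\begin{cases}\eta V-\theta\ell'-W(\tau-r)-\theta\eta r,&0\le r\le\tau,\\ \theta\left(1-\eta(2\tau-r)\right),&\tau<r\le2\tau.\end{cases}$$

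The double zero at $\omega_0$ determines the affine part, so

$$\det H_\omega=2(\ell'+\gamma M\theta^2)\rho_\tau(\omega)+2M\int_0^{2\tau}\kappa(r)\rho_r(\omega)\,dr.\tag{3.3}$$

On $(\tau,2\tau]$ we have $\kappa\ge0$. On $[0,\tau]$, the bound $W\le\theta^2+\eta^2V$ gives

$$\kappa(r)\ge-\theta\ell'-\theta^2(\tau-r)+\eta\left[V(1-\eta(\tau-r))-\theta r\right].$$

The bracket is affine in $r$ and nonnegative at both endpoints by (3.2). As $\omega_0\tau=\sigma<\pi/3$, Lemma 3.1 and (3.3) yield

$$\det H_\omega\ge2\rho_\tau(\omega)\left[\ell'(1-M\theta\tau)+M\theta^2(\gamma-\tau^2/2)\right]\ge0.\qquad\square$$

**Theorem 3.1** *Let $0<\theta<1$ and $0<\mu<\mu_\theta$. There are $\beta_{\max},C>0$, depending only on $\theta$ and $\mu$, with the following property. If $K=R^n$, $F$ is $L$-Lipschitz, $\alpha L\le\mu$ and $x^*$ is a Minty point, then Algorithm 2.1 satisfies*

$$\sup_k\|x^k-x^*\|^2+\sum_{k=0}^\infty\beta_kG(x^k)\le C\left(\|x^0-x^*\|^2+G(x^0)\right),\tag{3.4}$$

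*and $F(x^k)\to0$.*

*Proof* We may assume $\mu\ge1$. Implied constants depend only on $\theta$ and $\mu$. The map $D(x)=\eta F(x)+\theta F(x-F(x))$ is $4$-Lipschitz and vanishes at $x^*$. Moreover $\theta\mu<1$ and

$$(1-\theta\mu)\|F(x)\|\le\|D(x)\|\le2\|F(x)\|.\tag{3.5}$$

Suppose first that $\Sigma=\sum_k\beta_k\|d^k\|^2$ is finite. For $t_k\le t<t_{k+1}$ put

$$d(t)=d^k,\qquad g(t)=F(x(t)),\qquad f(t)=\frac{d(t)-\eta g(t)}\theta.$$

For $t<0$ put $g(t)=\max\{1+t,0\}F(x^0)$, $f(t)=0$ and $d(t)=\eta g(t)$. Then $g$ is locally Lipschitz, and $g,g',f$ are square integrable. Apply Lemma 3.2 to each coordinate of the Fourier transforms of $g$ and $f$, taken with kernel $e^{i\omega t}$. Plancherel's theorem gives

$$0\le\int_R\Big\{\|g(t+\tau)-f(t)\|^2-M\Big\|g(t)-\int_t^{t+\tau}d\Big\|^2+\gamma\left(\|g'\|^2-M\|d\|^2\right)+2\ell\langle g,f\rangle\Big\}dt.\tag{3.6}$$

The part over $t<0$ is at most $O(\|x^0-x^*\|^2)$, since $\|x(t)-x^*\|\le e^{4t}\|x^0-x^*\|$ for $t\ge0$.

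For $t\ge0$ we have $\|g'\|\le\mu\|d\|$ almost everywhere. With $\bar x(t)=x(t)-g(t)$, we also have

$$g(t)-\int_t^{t+\tau}d=x(t+\tau)-\bar x(t),\qquad\|f(t)-F(\bar x(t))\|\le\frac{4\beta_{\max}}\theta\|d(t)\|.$$

Use the Lipschitz inequality between $x(t+\tau)$ and $\bar x(t)$. Since $\mu^2<M$, Young's inequality bounds the sum of the first two terms in (3.6) by $O(\beta_{\max}^2)\|d(t)\|^2$. By (3.5), replacing $\langle g,f\rangle$ by its value at $t_k$ costs $O(\beta_{\max})\|d^k\|^2$. Hence

$$\left[\gamma(M-\mu^2)-O(\beta_{\max})\right]\Sigma\le2\ell\sum_k\beta_k\langle F(x^k),F(\bar x^k)\rangle+O(\|x^0-x^*\|^2).$$

By (2.1), the sum on the right is at most $(\|x^0-x^*\|^2+2\beta_{\max}\Sigma)/(2\theta)$. For small $\beta_{\max}$ we have therefore proved

$$\Sigma<\infty\quad\Longrightarrow\quad\Sigma\le C_1\|x^0-x^*\|^2,\qquad C_1=C_1(\theta,\mu).\tag{3.7}$$

To show that $\Sigma$ is finite, put $F_\nu(x)=\nu F(x)+\frac{1-\nu}2(x-x^*)$ for $0\le\nu\le1$. Each $F_\nu$ is $\mu$-Lipschitz with Minty point $x^*$, so (3.7) applies to it. Call $\nu$ *good* if $\Sigma<\infty$ for $F_\nu$, for all starting points and all allowed step sequences. Clearly $0$ is good. The good set is closed by (3.7), because partial sums of $\Sigma$ are continuous in $\nu$.

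Let $\nu<1$ be good. We have $\|F_\nu(x)\|\ge\frac{1-\nu}2\|x-x^*\|$. By (3.5) and (3.7), there is a $T$, independent of the starting point and the steps, such that $\|x^k-x^*\|\le\frac14\|x^0-x^*\|$ for some $k$ with $t_k\le T$.

The maps $D$ belonging to $\nu$ and $\nu'$ differ by $O(|\nu-\nu'|)\|x-x^*\|$. By the discrete Gronwall inequality, for all $\nu'$ close enough to $\nu$, every run for $F_{\nu'}$ halves its distance to $x^*$ within time $T$. Meanwhile the distance grows by a factor of at most $e^{4T}$. Repeating this shows that $\nu'$ is good. It follows that $1$ is good.

Now (3.4) follows from (3.7), (3.5) and (2.1). Since $g$ and $g'$ are square integrable, $g(t)\to0$. □

With constraints, $G$ takes the place of the squared residual, and we obtain a smaller explicit range.

**Theorem 3.2** *Let $0<\theta<1$. There are $\beta_{\max},C>0$, depending only on $\theta$, such that (3.4) holds for every closed convex $K$ and every $L$-Lipschitz $F$ with a Minty point $x^*$, provided that*

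$$\alpha^2L^2\le1+\frac{1-\theta}3.$$

*Proof* Put $m=\eta/3$ and $\mu=\sqrt{1+m}$. For $x\in K$ define

$$e=x-\bar x,\qquad w=F(x)-e,\qquad q=F(\bar x)-w,\qquad\Phi=F(x)+me.$$

These are Lipschitz functions of $x$, and $\Phi$ has the constant $L_\Phi=\mu+m(2+\mu)$. Also $\|q\|\le(1+\mu)\|e\|$ and $G(x)=\langle w,e\rangle+\frac12\|e\|^2$.

By Lemma 2.1(1), $\langle w,y-\bar x\rangle\ge0$ for $y\in K$. In particular $\langle w,e\rangle\ge0$. Let $x'=x+\delta\in K$. Adding $\langle w,y-\bar x\rangle$ inside the maximum that defines $G(x')$ gives

$$G(x')\le\langle w,e+\delta\rangle+\tfrac12\|F(x')-w\|^2.$$

Moreover,

$$\|F(x')-w\|^2=\|F(x')-F(\bar x)\|^2+2\langle e+F(x')-F(x),q\rangle-\|q\|^2.$$

The Lipschitz property therefore yields

$$G(x')-G(x)\le\langle\Phi,\delta\rangle+\tfrac{\mu^2}2\|\delta\|^2+\mu\|q\|\|\delta\|-\tfrac12\|q\|^2+\tfrac m2\|e\|^2+\langle e,q\rangle.\tag{3.8}$$

At $x=x^k$, omit the index and put $v=(x^{k+1}-x^k)/\beta_k$ and $E=-\langle d,v\rangle$. We have $d=w+\eta e+\theta q$. Apply Lemma 2.1(1) to the corrector, with test points $x^k$ and $\bar x^k$. This gives

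$$\|v\|^2\le E,\qquad\langle e,v\rangle\le-\langle w,e\rangle-\eta\|e\|^2-\theta\langle e,q\rangle+\beta_kE.\tag{3.9}$$

We also have $\langle\Phi,v\rangle=-E+(\theta+m)\langle e,v\rangle-\theta\langle q,v\rangle$.

Fix $N$ and hold the path $x(t)$ constant outside $[0,t_N]$. Apply (3.8) to $x(t)$ and $x(t+\frac14)$, and let $\Lambda(t)$ be the length of the path between these times. Then $\|\delta\|\le\Lambda$ and

$$\langle\Phi(x(t)),\delta\rangle\le\int_t^{t+1/4}\langle\Phi(x(r)),\dot x(r)\rangle dr+\tfrac12L_\Phi\Lambda^2,\qquad\int\Lambda^2dt\le\tfrac1{16}\int\|\dot x\|^2dt.$$

Integrate over $-\frac14\le t\le t_N$. The left side of (3.8) contributes $\frac14(G(x^N)-G(x^0))$. On the right, the terms involving only $e$ and $q$ contribute $O(G(x^0))$ for $t<0$. For $t\ge0$, replacing $\Phi,e,q$ by their values at the last grid point changes the integrand by $O(\beta_{\max})(E+\|e\|^2)$. The term $-\frac12\|q\|^2$ absorbs the two products involving $q$ and the motion, through

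$$\mu\|q\|\Lambda\le\frac{\mu\|q\|^2}{2(\mu+\theta)}+\frac{\mu(\mu+\theta)}2\Lambda^2,\qquad\frac\theta4\|q\|\|v\|\le\frac{\theta\|q\|^2}{2(\mu+\theta)}+\frac{\theta(\mu+\theta)}{32}\|v\|^2.$$

With $B=L_\Phi+\mu^2+(\mu+\theta)^2$, we obtain

$$-O(G(x^0))\le\sum_{k<N}\beta_k\Big\{-\frac E4+\frac B{32}\|v\|^2+\frac{\theta+m}4\langle e,v\rangle+\frac m2\|e\|^2+\langle e,q\rangle+O(\beta_{\max})(E+\|e\|^2)\Big\}.$$

From $\mu\le1+\eta/6$ one gets $B\le6-\eta$. Add $\frac\eta{12}\|v+\eta e\|^2$ inside the braces. The coefficient of $\|v\|^2$ is then at most $23/96$, and that of $\langle e,v\rangle$ is $\chi=\frac14-\frac{\theta\eta}6>0$. By (3.9), the braces are at most

$$-\frac E{96}-\chi\langle w,e\rangle-\frac{\eta\theta^2}{12}\|e\|^2+(1-\chi\theta)\langle e,q\rangle+O(\beta_{\max})(E+\|e\|^2).$$

Finally, $\langle e,q\rangle\le\langle F(\bar x),e\rangle$, so (2.1) gives

$$2\theta\sum_{k<N}\beta_k\langle e,q\rangle\le\|x^0-x^*\|^2-\|x^N-x^*\|^2+2\beta_{\max}\sum_{k<N}\beta_kE.$$

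For small $\beta_{\max}$ the error terms are absorbed. As $N$ is arbitrary, (3.4) follows. □

**Corollary 3.1** *In Theorem 3.1 or Theorem 3.2, let $F$ also be pseudomonotone. Then $\{x^k\}$ converges to a solution. The convergence is R-linear if, in addition, $\inf_k\beta_k>0$ and the following local error bound holds for some $C_0,\delta_0>0$:*

$$\operatorname{dist}(x,K^*)\le C_0\|x-\bar x\|\quad\text{for all }x\in K\text{ with }\|x-\bar x\|\le\delta_0.\tag{3.10}$$

*Proof* By (3.4) and $\sum\beta_k=\infty$, some subsequence converges to a point $x^\infty$ with $G(x^\infty)=0$. This is a Minty point. Restarting (3.4) at the members of the subsequence gives $x^k\to x^\infty$.

Put $S_k=\sum_{j\ge k}\beta_jG(x^j)$. Restart (3.4) at $x^k$, with the solution nearest to $x^k$. Under the additional assumptions, for large $k$ we get $S_k\le C'G(x^k)\le C''(S_k-S_{k+1})$. So $S_k$ and $G(x^k)$ decay geometrically. The same instance of (3.4) gives $\|x^k-x^\infty\|^2=O(G(x^k))$. □

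We have not used the R-linear rate stated in Theorem 3.2 of [9], since the contraction factor in its proof tends to $1$.

## 4 Examples

In this section $\alpha=1$ unless a search is specified; other values follow by scaling $F$. The first example places the orbit of Remark 2.3 far from the Minty point.

**Theorem 4.1** *Let $0<\theta<1$ and $\mu>\mu_\theta$. There are $\epsilon,\beta_{\max}>0$ and a $\mu$-Lipschitz map $F:R^3\to R^3$ with*

$$\langle F(x),x\rangle=\epsilon^3\|x\|^2\quad\text{for all }x,\tag{4.1}$$

*such that $\|x^k\|\to\infty$ for every run of Algorithm 2.1 that starts in a certain nonempty open set. In particular, $0$ is a Minty point and the only solution, and (3.10) holds.*

*Proof* Take $\lambda,y,z$ from a minimizer in (2.2), and fix $\mu_1\in(\mu_\theta,\mu)$. Note that $|y|>1$. Put $\nu_0=\lambda z/y$, so that $|\nu_0|\le\mu_\theta$ and $\operatorname{Re}\nu_0=pb/|y|^2>0$. By (2.3), the map equal to $\lambda v$ on $|v|=1$ and to $\nu_0v$ on $|v|=|y|$ is $\mu_\theta$-Lipschitz.

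For small $\epsilon_1>0$, the number $\nu=(\lambda z-i\epsilon_1)/y$ satisfies

$$\operatorname{Re}\nu>0,\qquad\operatorname{Re}(\eta\lambda+\theta\nu y)=0,\qquad\langle\lambda,\nu y\rangle=-\epsilon_1b.\tag{4.2}$$

Define

$$\varphi(v)=\begin{cases}\lambda v/|v|,&\big||v|-1\big|\le\delta,\\ \nu v,&\big||v|-|y|\big|\le\delta,\\ 0,&|v|\ge1/\delta.\end{cases}$$

The two circles are a positive distance apart, so $\varphi$ is $\mu_1$-Lipschitz if $\epsilon_1$ and then $\delta$ are small enough. Extend it to $\mathbb C$ by Lemma 2.1(2).

Let $A$ be the annulus $||v|-1|\le\delta$. For $v\in A$, the point $v-\varphi(v)$ lies in the second annulus. Put $D(v)=\eta\varphi(v)+\theta\varphi(v-\varphi(v))$. If $\delta$ was chosen small enough, (4.2) gives, for $v\in A$,

$$\Big\langle D(v),\frac v{|v|}\Big\rangle=\theta(|v|-1)\operatorname{Re}\nu,\qquad\langle\varphi(v),\varphi(v-\varphi(v))\rangle\le-\frac{\epsilon_1b}2.\tag{4.3}$$

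From now on, implied constants may depend on $\varphi$ but not on $\epsilon$. Write the points of $\mathbb C\times(0,\infty)$ as $x=\zeta(\epsilon v,1)$, and set

$$F(x)=\zeta\left(\epsilon\varphi(v),\,-\epsilon^2\langle\varphi(v),v\rangle\right)+\epsilon^3x.$$

On the rest of $R^3$ set $F(x)=\epsilon^3x$. Then (4.1) holds. Since $\varphi$ has compact support, $F$ is continuous and is locally Lipschitz away from $0$. In the upper half-space its Jacobian is almost everywhere $\operatorname{diag}(\nabla\varphi(v),0)+O(\epsilon)$. Hence $F$ is $\mu$-Lipschitz for small $\epsilon$.

Let $x^k=\zeta(\epsilon v,1)$ with $v\in A$. The predictor has coordinates $\zeta(1+O(\epsilon^2))$ and $v-\varphi(v)+O(\epsilon^2)$. Thus

$$d^k=\zeta\left(\epsilon D(v)+O(\epsilon^3),\,O(\epsilon^2)\right).$$

The next iterate lies in the upper half-space and has coordinate $v^+=v-\beta_k(D(v)+O(\epsilon^2))$. By (4.3),

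$$|v^+|-1=(1-\beta_k\theta\operatorname{Re}\nu)(|v|-1)+\beta_kO(\epsilon^2+\beta_{\max}).$$

So $v^+\in A$ if $\epsilon$ and $\beta_{\max}$ are small. Furthermore, (4.1) and (4.3) give

$$\langle d^k,x^k\rangle=\epsilon^3\left(\eta\|x^k\|^2+\theta\|\bar x^k\|^2\right)+\theta\langle F(x^k),F(\bar x^k)\rangle\le\zeta^2\left(-\tfrac12\theta\epsilon_1b\epsilon^2+O(\epsilon^3)\right).$$

For small $\epsilon$ this is at most $-c_0\|x^k\|^2$, with $c_0>0$ fixed. Consequently every run starting with $v\in A$ satisfies $\|x^{k+1}\|^2\ge(1+2c_0\beta_k)\|x^k\|^2$ for all $k$. □

Table 1 lists rounded values of the limit. They are not used in any proof.

**Table 1 Bounds on $\alpha L$**

| $\theta$ | $\to0$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|---|
| Sufficient for every $K$ (Theorem 3.2) | 1.15 | 1.14 | 1.12 | 1.08 | 1.04 | 1.02 |
| Exact limit $\mu_\theta$ ($K=R^n$, Minty point) | 1.37 | 1.35 | 1.31 | 1.21 | 1.10 | 1.04 |
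| Value $1/\theta$ suggested by affine maps | $\infty$ | 10 | 4 | 2 | 1.33 | 1.11 |

The map in Theorem 4.1 is not claimed to be pseudomonotone. The next example shows that pseudomonotonicity cannot raise the limit above $2$. It also shows that the gain is lost when the local test (1.3) replaces the Lipschitz constant.

**Theorem 4.2** *Let $L>2$ and $\mu>1$. There are $\beta_{\max}>0$ and an $L$-Lipschitz pseudomonotone map $F$ on $R^2$, with $K^*=\{0\}$ and satisfying (3.10), such that the following holds for every $\theta\in(0,1)$. If $\|x^0\|\ge1$, then Algorithm 2.1 has $\|x^k\|\ge1$ for all $k$. This is true both for $\alpha=1$ and when $\alpha$ is chosen at each iteration by (1.3).*

*Proof* Fix $b\in(2,L)$ and put $y=1-ib$. Choose a unit vector $\xi$ close to $-i$ with $\operatorname{Re}\xi<0$ and $\langle y,\xi\rangle>2$. Let $z=y-r\xi$, $r>0$, be the mirror image of $y$ in the line $\langle\cdot,\xi\rangle=2$.

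Every point of the disc $|x|\le2$ is at least as close to $z$ as to $y$. In particular $|z|\le|y|$. So the map $\Pi$ that fixes this disc pointwise and sends $e^{i\phi}y$ to $e^{i\phi}z$ is nonexpansive. Extend it to the plane by Lemma 2.1(2). Then

$$Q(x)=ix+\kappa(x-\Pi(x))$$

is monotone and Lipschitz for $\kappa>0$. Fix $\kappa$ so large that

$$\langle Q(e^{i\phi}y),e^{i\phi}\rangle=b+\kappa r\operatorname{Re}\xi<0.\tag{4.4}$$

For $|x|\le2$ we have $Q(x)=ix$. For $|x|>2$, monotonicity between $x$ and $-ix/|x|$ gives $|Q(x)|\ge|x|/(|x|+1)$. Define $F(0)=0$ and

$$F(x)=ib\,\max\{0,\min\{|x|,2-|x|\}\}\,\frac x{|x|}+\epsilon Q(x).$$

The first summand is $b$-Lipschitz, so $F$ is $L$-Lipschitz for small $\epsilon>0$. At every point, $F$ is $Q$ multiplied by a scalar that is at least $\epsilon$. Hence $F$ is pseudomonotone, its only zero is $0$, and (3.10) holds.

Let $1\le|x|\le1+\delta$ and $\bar x=x-F(x)$. Then $\bar x$ is within $O(\delta+\epsilon)$ of $yx/|x|$, and $|y|>2$. For small $\delta$ and $\epsilon$ we thus have $F(\bar x)=\epsilon Q(\bar x)$, so the test (1.3) accepts $\alpha=1$. By (4.4), $\langle F(\bar x),x\rangle<0$, while $\langle F(x),x\rangle=0$. No corrector step from this annulus can therefore decrease the norm.

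If $|x^k|>1+\delta$, then $\|d^k\|\le L(1+L)|x^k|$ for every $\alpha\le1$. So $|x^{k+1}|\ge1$ when $\beta_{\max}$ is small. □

**Remark 4.1** With $\alpha=1$ and $b=3$, the same barrier argument applies to the monotone map $3Q$. Thus, even for monotone problems, the limit of $\alpha L$ is bounded by an absolute constant as $\theta\to0$.

## 5 Conclusion

With small corrector steps, any weight $0<\theta<1$ lets the direction of [9] pass the predictor limit $1/L$ of the extragradient direction. For Lipschitz equations with a Minty point, the gain is exactly the factor $\mu_\theta$, whose supremum is $\sqrt3/\sqrt[3]2$. This is a statement about stability, and we claim no improvement in worst-case speed.

We have not found the exact limit in two other settings. For problems with a Minty point on general convex sets, it lies between $\sqrt{1+(1-\theta)/3}$ and $\mu_\theta$. For solvable pseudomonotone equations, it lies between $\mu_\theta$ and $2$. The boundary case $\alpha L=\mu_\theta$ and the effect of large corrector steps also remain open.
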